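\documentclass[11pt,oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[a4paper]{geometry}
\usepackage{setspace}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\Z}{\bb{Z}}
\newcommand{\x}{\bb{x}}
\newcommand{\y}{\bb{y}}
\newcommand{\h}{\bb{h}}
\newcommand{\uu}{\bb{u}}
\newcommand{\om}{\bb{\omega}}
\newcommand{\R}{\bb{R}}
\newcommand{\G}{{\bb\gamma}}
\newcommand{\TG}{{\bb{\tilde\gamma}}}
\newcommand{\0}{\bb{0}}
\newcommand{\ones}{\bb{1_m1_m^\top}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
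\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\allowdisplaybreaks
\title{The Distance between Pseudo-Variograms\\ and Latent Dimension Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\setstretch{1.25}

\begin{abstract}
D\"orr and Schlather showed that a pseudo-variogram which is also a cross-variogram reduces to a single univariate variogram. We ask how far such a reduction extends to continuous $m$-variate pseudo-variograms with a common diagonal entry, if the univariate variogram may use additional latent dimensions. It always exists for $m\le3$, and it can fail for $m\ge4$ whenever the diagonal is not a quadratic form. The factor by which it fails in the worst case has exact order $\log m$ for every non-zero diagonal of at most linear growth, and exact order $(\log m)^{2-\alpha}$ for the diagonal $\lVert\h\rVert^\alpha$, $1<\alpha\le2$. This factor stays bounded in $m$ if and only if the diagonal is comparable to a quadratic form. The lower bounds carry over to multivariate Gneiting models with a small scale parameter.
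\end{abstract}

\section{Introduction}

Models for multivariate random fields are often assembled from univariate ones, since their validity is then automatic. Much less attention has been paid to what such constructions leave out.

We consider this question for the pseudo-variogram \cite{myers1991} of an $m$-variate random field $\Z$ on $\RR^d$, that is, for the function $\G:\RR^d\to\RR^{m\times m}$ with
\[
\gamma_{ij}(\h)=\tfrac12\Var(Z_i(\x+\h)-Z_j(\x)),\qquad i,j=1,\dots,m,
\]
where the right-hand side is assumed to be finite and independent of $\x$. By a theorem of D\"orr and Schlather \cite[Theorem 2.2]{ds2021}, the pseudo-variograms are exactly the functions with $\gamma_{ii}(\0)=0$ for which $((\x,i),(\y,j))\mapsto\gamma_{ij}(\x-\y)$ is a conditionally negative definite kernel. They deduce a Schoenberg-type theorem and multivariate versions of Gneiting's space-time covariance \cite{gneiting2002}.

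Two of their corollaries tie a pseudo-variogram to a single univariate variogram. If $\G$ is also a cross-variogram, then all its entries are equal \cite[Corollary 2.3]{ds2021}. In general, $\sqrt{\gamma_{ij}}$ and $\sqrt{\gamma_{ii}}$ differ by at most $\sqrt{\gamma_{ij}(\0)}$, see \cite[Corollary 2.4]{ds2021} and \cite{oesting2017}. One may hope to strengthen these statements to a representation
\begin{equation}\label{eq:latent}
\gamma_{ij}(\h)=\psi(\h,\bb{\xi_i}-\bb{\xi_j}),\qquad \h\in\RR^d,\quad i,j=1,\dots,m,
\end{equation}
with one univariate variogram $\psi$ on $\RR^d\times\RR^k$ and points $\bb{\xi_1},\dots,\bb{\xi_m}\in\RR^k$. The field in the characterization theorem could then be taken to consist of parallel sections of a univariate field, and the multivariate Gneiting model would be an instance of the univariate one.

Construction \eqref{eq:latent} is the method of latent dimensions. It was introduced for covariances by Apanasovich and Genton \cite{apanasovich2010}, see also \cite[Section 2.3]{genton2015}, and applied to pseudo-variograms by Chen and Genton \cite{chen2019}. It forces all diagonal entries to equal one variogram $\gamma_0$, as noted in \cite{chen2019} and \cite[Section 3]{ds2022}. We are not aware of any further obstruction in the literature, nor of bounds on the error of approximating by models of the form \eqref{eq:latent}.

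This article provides both. Section~\ref{sec:latent} shows that, for continuous pseudo-variograms, a common diagonal is the only obstruction precisely when $m\le3$. We then study the optimal factor $D_m(\gamma_0)$ within which all pseudo-variograms with diagonal $\gamma_0$ can be approximated by \eqref{eq:latent}, entrywise and at all lags. Section~\ref{sec:upper} gives upper bounds, and Section~\ref{sec:lower} constructs, for each continuous $\gamma_0\neq0$, examples which yield lower bounds. Together they give our main result, Theorem~\ref{thm:main}: $D_m(\gamma_0)$ has order $\log m$ if $\gamma_0$ grows at most linearly, it is bounded only if $\gamma_0$ is comparable to a quadratic form, and
\[
D_m(\lVert\cdot\rVert^\alpha)\asymp(\log m)^{\min\{1,\,2-\alpha\}},\qquad 0<\alpha\le2,
\]
with constants depending on $\alpha$. Thus the rate changes at the variogram of Brownian motion. In Section~\ref{sec:gneiting}, we transfer the lower bounds to the Gneiting model of \cite{ds2021}.

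\section{Latent dimension models}\label{sec:latent}

All variograms and pseudo-variograms are assumed to be continuous, and $m\ge2$. Inequalities between matrix-valued functions are meant entrywise and at all lags. We write $\bb{1_m}=(1,\dots,1)^\top$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

\begin{definition}
A function $\G$ of the form \eqref{eq:latent}, with arbitrary $k\in\NN$, is called a latent model. The distortion of a pseudo-variogram $\G$ is
\[
D(\G)=\inf\{D\ge1\mid \G\le\TG\le D\G\text{ for some latent model }\TG\}.
\]
For a variogram $\gamma_0$ on $\RR^d$, let $\mathcal P_m(\gamma_0)$ be the set of $m$-variate pseudo-variograms with $\gamma_{11}=\dots=\gamma_{mm}=\gamma_0$, and let $D_m(\gamma_0)=\sup\{D(\G)\mid\G\in\mathcal P_m(\gamma_0)\}$.
\end{definition}

The approximant $\TG$ need not have the diagonal $\gamma_0$. Since components can be repeated, $D_m(\gamma_0)$ is non-decreasing in $m$. The latent models form a convex cone. It contains the delay models $\gamma_0(\h+\bb{a_i}-\bb{a_j})$, cf.\ \cite{li2011}. It also contains every constant conditionally negative definite matrix with zero diagonal, since these are the matrices $(\lVert\bb{\xi_i}-\bb{\xi_j}\rVert^2)_{i,j}$ \cite{berg1984}.

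By the L\'evy--Khintchine formula, a variogram has a unique representation
\[
\gamma_0(\h)=Q(\h)+\int(1-\cos\langle\om,\h\rangle)\,\nu(d\om),
\]
where $Q$ is a non-negative quadratic form and $\nu$ is a symmetric measure on $\RR^d\setminus\{\0\}$ which integrates $\min\{1,\lVert\om\rVert^2\}$. Dominated convergence gives $Q(\h)=\lim_{k\to\infty}\gamma_0(k\h)/k^2$.

We need the following variant of the spectral representation of fields with stationary increments \cite{yaglom1957}. A correlation matrix is a complex positive semi-definite matrix with unit diagonal, and we abbreviate $\lambda(z)=1-\re z$.

\begin{lemma}\label{lem:spectral}
The elements of $\mathcal P_m(\gamma_0)$ are exactly the finite functions of the form
\begin{equation}\label{eq:spectral}
\gamma_{ij}(\h)=\lVert \bb A\h+\bb{p_i}-\bb{p_j}\rVert^2+\int\lambda\bigl(e^{\ii\langle\om,\h\rangle}R_{ij}(\om)\bigr)\,\nu(d\om),
\end{equation}
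where $\bb A$ is a linear map into a Euclidean space with $\lVert\bb A\h\rVert^2=Q(\h)$, the $\bb{p_i}$ are points of that space, and $\R$ is a Borel family of correlation matrices with $\R(-\om)=\overline{\R(\om)}$. The family $\R$ is $\nu$-almost everywhere determined by $\G$.
\end{lemma}

\begin{proof}
A finite function \eqref{eq:spectral} is conditionally negative definite with diagonal $\gamma_0$, so it is a pseudo-variogram. It is continuous, because the triangle inequality gives
\begin{equation}\label{eq:modulus}
\Bigl\lvert\sqrt{\gamma_{ij}(\h)}-\sqrt{\gamma_{ij}(\h')}\Bigr\rvert\le\sqrt{\gamma_0(\h-\h')}.
\end{equation}

Conversely, let $\Z$ be a centred field with pseudo-variogram $\G\in\mathcal P_m(\gamma_0)$. Consider the complex Hilbert space spanned by the differences $Z_i(\x)-Z_j(\y)$. By polarization, their inner products are translation invariant. Translations therefore act as a strongly continuous unitary group $U_{\h}=\int e^{\ii\langle\om,\h\rangle}P(d\om)$, where $P$ is a projection-valued measure. Let $\mathcal N$ be the standard normal law on $\RR^d$, and put
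\[
\Delta_{ij}(\h)=\frac{Z_i(\h)-Z_j(\0)}{\sqrt2},\qquad W_i=-\int\Delta_{ii}(\y)\,\mathcal N(d\y),\qquad a(\om)=1-e^{-\lVert\om\rVert^2/2}.
\]
Then
\[
\int a(\om)P(d\om)\,\Delta_{ij}(\h)=\int(I-U_{\y})\Delta_{ij}(\h)\,\mathcal N(d\y)=U_{\h}W_i-W_j.
\]
On $\RR^d\setminus\{\0\}$, the spectral measure of $\Delta_{ij}(\h)$ thus equals
\[
\tfrac12(\mu_{ii}+\mu_{jj})-\re\bigl(e^{\ii\langle\om,\h\rangle}\mu_{ij}\bigr),\qquad \mu_{ij}(d\om)=2a(\om)^{-2}\langle P(d\om)W_i,W_j\rangle.
\]
The matrix measure $(\mu_{ij})$ is positive semi-definite. Reflection at the origin conjugates it, because $\langle U_{\h}W_i,W_j\rangle$ is real.

Let $P_0=P(\{\0\})$. The map $\bb A\h=P_0\Delta_{ii}(\h)$ is additive and continuous, hence linear. It does not depend on $i$, since $\Delta_{ii}(\h)-\Delta_{jj}(\h)=(U_{\h}-I)\Delta_{ij}(\0)$. With $\bb{p_i}=P_0\Delta_{i1}(\0)$, we have $P_0\Delta_{ij}(\h)=\bb A\h+\bb{p_i}-\bb{p_j}$, and these vectors span a finite-dimensional real space. Now use $\gamma_{ij}(\h)=\lVert\Delta_{ij}(\h)\rVert^2$. For $i=j$, uniqueness in the L\'evy--Khintchine formula gives $\lVert\bb A\h\rVert^2=Q(\h)$ and $\mu_{ii}=\nu$. Hence \eqref{eq:spectral} holds with $R_{ij}=d\mu_{ij}/d\nu$.

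Finally, for $\y\in\RR^d$, the function $\h\mapsto\G(\h+\y)+\G(\h-\y)-2\G(\h)$ is the Fourier transform of the finite matrix measure
\begin{equation}\label{eq:second}
2Q(\y)\ones\,\delta_{\0}(d\om)+2(1-\cos\langle\om,\y\rangle)\R(\om)\,\nu(d\om).
\end{equation}
This determines $\R$.
\end{proof}

After a linear substitution in $\psi$, we may assume in \eqref{eq:latent} that the $\bb{\xi_i}$ are the canonical basis of $\RR^m$. The L\'evy--Khintchine formula for $\psi$ then shows that the latent models are the functions
\begin{equation}\label{eq:latentLK}
\gamma_{ij}(\h)=\lVert\bb A\h+\bb{p_i}-\bb{p_j}\rVert^2+\int\bigl(1-\cos(\langle\om,\h\rangle+\eta_i-\eta_j)\bigr)\,\Lambda(d\om,d\bb\eta),
\end{equation}
where the measure $\Lambda$ on $\RR^d\times\RR^m$ integrates $\min\{1,\lVert\om\rVert^2+\lVert\bb\eta\rVert^2\}$ and may be taken symmetric. Let $\KK_m$ denote the convex hull of the matrices $(e^{\ii(\eta_i-\eta_j)})_{i,j}$, $\bb\eta\in\RR^m$. It is compact and closed under Hadamard products.

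\begin{proposition}\label{prop:criterion}
A function $\G\in\mathcal P_m(\gamma_0)$ is a latent model, if and only if $\R(\om)\in\KK_m$ for $\nu$-almost all $\om$. A continuous pointwise limit of latent models is a latent model. In particular, $D(\G)=1$ holds only for latent models.
\end{proposition}

\begin{proof}
Assume \eqref{eq:latentLK} with symmetric $\Lambda$. Taking second differences and comparing with \eqref{eq:second}, we get
\[
\int_BR_{ij}\,d\nu=\int_{B\times\RR^m}e^{\ii(\eta_i-\eta_j)}\,d\Lambda
\]
for Borel sets $B$ bounded away from $\0$. All averages of $\R$ over such sets lie in $\KK_m$, and so $\R\in\KK_m$ almost everywhere.

Conversely, let $\R\in\KK_m$ almost everywhere. A continuous surjection between compact metric spaces has a Borel right inverse. Applied to the barycentre map, this gives probability measures $\pi_{\om}$ on $\{0\}\times[-\pi,\pi]^{m-1}$, measurable in $\om$, with $R_{ij}(\om)=\int e^{\ii(\eta_i-\eta_j)}\pi_{\om}(d\bb\eta)$. The measure $\Lambda=\nu(d\om)\pi_{\om}(d\bb\eta)$ satisfies
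\[
\int\eta_j^2\,d\Lambda\le\frac{\pi^2}2\int(1-\cos\eta_j)\,d\Lambda\le\frac{\pi^2}2\gamma_{j1}(\0)<\infty,
\]
and it turns \eqref{eq:spectral} into \eqref{eq:latentLK}.

A continuous pointwise limit of latent models is a pseudo-variogram with a common diagonal. By L\'evy's continuity theorem, the measures \eqref{eq:second} of the approximating models converge weakly to that of the limit. They take values in the closed convex cone generated by $\KK_m$, and so does their limit. The first assertion now applies.
\end{proof}

It is known from the theory of extreme correlation matrices, which goes back to \cite{christensen1979}, when $\KK_m$ exhausts all correlation matrices. We use the following facts from Dykema and Juschenko \cite[Corollaries 2.8, 2.11, 3.3 and Proposition 3.6]{dykema2009}: the set $\KK_m$ contains all correlation matrices if and only if $m\le3$, and it contains all real correlation matrices if and only if $m\le5$.

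\begin{theorem}\label{thm:threshold}
All elements of $\mathcal P_m(\gamma_0)$ are latent models, if and only if $m\le3$ or $\gamma_0$ is a quadratic form. All elements with $\G(\h)=\G(-\h)$, $\h\in\RR^d$, are latent models, if and only if $m\le5$ or $\gamma_0$ is a quadratic form.
\end{theorem}

\begin{proof}
By \eqref{eq:second}, $\R$ is real if $\G$ is even. Sufficiency therefore follows from Proposition~\ref{prop:criterion}. If $\gamma_0$ is not a quadratic form, choose a ball $B$ with $0<\nu(B)<\infty$ and $B\cap(-B)=\emptyset$. Take a correlation matrix $\bb{R_0}\notin\KK_m$, real in the second case. Let $\R$ equal $\bb{R_0}$ on $B$, $\overline{\bb{R_0}}$ on $-B$, and $\ones$ elsewhere, and let all $\bb{p_i}$ vanish. Then \eqref{eq:spectral} is not a latent model, and it is even in the second case.
\end{proof}

\section{Upper bounds for the distortion}\label{sec:upper}

In view of Proposition~\ref{prop:criterion}, we want to replace $\R(\om)$ by a nearby element of $\KK_m$. For $z,w$ in the closed unit disc, we have $\lambda(zw)=\lambda(z)+\lambda(w)-\re((1-z)(1-w))$ and $\lvert1-z\rvert^2\le2\lambda(z)$. Consequently,
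\begin{equation}\label{eq:triangle}
\bigl\lvert\sqrt{\lambda(z)}-\sqrt{\lambda(w)}\bigr\rvert\le\sqrt{\lambda(zw)}\le\sqrt{\lambda(z)}+\sqrt{\lambda(w)}.
\end{equation}

Taking the phases of a complex Gaussian vector is a standard device, see \cite{haagerup1987,goemans2004}. We condition the vector to have no small coordinate, and we keep track of the Hadamard powers of the resulting matrix. It will be essential that the logarithm below is multiplied by $K$, and not by $K^2$.

\begin{lemma}\label{lem:rounding}
There is a Borel map $\R\mapsto\bb{\hat R}$ from the $m\times m$ correlation matrices to $\KK_m$ which commutes with complex conjugation and satisfies
\[
\lambda\bigl((e^{\ii\theta}\hat R_{ij})^K\bigr)\le C(K^2+K\log m)\,\lambda(e^{\ii\theta}R_{ij})
\]
for all $\theta\in\RR$, $K\in\NN$ and $i,j=1,\dots,m$.
\end{lemma}

\begin{proof}
Let $\bb g$ be a circularly symmetric complex Gaussian vector with $\EE g_i\overline{g_j}=R_{ij}$. Put $\Omega_k=\{\lvert g_k\rvert\ge1/m\}$ and $\Omega=\bigcap_k\Omega_k$. Since $\lvert g_k\rvert^2$ is standard exponential, $\mathbb P(\Omega^c)\le1/m\le1/2$. Define
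\[
\hat R_{ij}=\EE\Bigl[\frac{g_i\overline{g_j}}{\lvert g_ig_j\rvert}\Bigm|\Omega\Bigr].
\]
Only the inequality needs a proof. Fix $i,j$, and write $R_{ij}=re^{\ii\phi}$ with $r\in[0,1]$, and $\delta=1-r$. Then $e^{-\ii\phi}g_i=rg_j+\sqrt{1-r^2}\,g'$ with a standard complex Gaussian variable $g'$ independent of $g_j$. The variable $\zeta=e^{-\ii\phi}g_i\overline{g_j}/\lvert g_ig_j\rvert$ satisfies $\lvert1-\zeta\rvert\le2\lvert e^{-\ii\phi}g_i-g_j\rvert/\lvert g_j\rvert$. Hence
\[
\EE\bigl[\lvert1-\zeta\rvert^2;\Omega_j\bigr]\le4\delta^2+8\delta\int_{m^{-2}}^\infty\frac{e^{-t}}t\,dt\le C\delta\log m .
\]
For $w=\EE[\zeta\mid\Omega]=e^{-\ii\phi}\hat R_{ij}$, this gives $\lambda(w)\le C\delta\log m$. Given $g_j$, the law of $\zeta$ is invariant under conjugation, so that $\EE[\im\zeta;\Omega_j]=0$. By the Cauchy--Schwarz inequality,
\[
(\im w)^2\le4\bigl(\EE[\im\zeta;\Omega_j\setminus\Omega]\bigr)^2\le\frac4m\,\EE\bigl[\lvert1-\zeta\rvert^2;\Omega_j\bigr]\le C\delta .
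\]
Next, we have
\[
\lambda(w^K)\le2K\lambda(w)+K^2(\im w)^2 .
\]
This is trivial if $K\lambda(w)\ge1$, and otherwise it follows from Taylor's bound $\lvert w^K-1-K(w-1)\rvert\le K^2\lvert w-1\rvert^2/2$.

Put $\beta=\theta+\phi$ and $q=\lambda(e^{\ii\theta}R_{ij})=1-r\cos\beta$. Then $\delta\le q$ and $1-\cos K\beta\le K^2(1-\cos\beta)\le2K^2q$. By \eqref{eq:triangle},
\[
\lambda(e^{\ii K\beta}w^K)\le4K^2q+2\lambda(w^K)\le C(K^2+K\log m)q.\qedhere
\]
\end{proof}

For $\gamma_0\neq0$, put
\[
\kappa(\gamma_0)=\sup\{\gamma_0(\h)/Q(\h)\mid\gamma_0(\h)>0\}\in[1,\infty].
\]
This number is finite exactly if $\gamma_0$ is comparable to a quadratic form, that is, if it lies between two positive multiples of one.

\begin{theorem}\label{thm:upper}
Every variogram $\gamma_0\neq0$ on $\RR^d$ satisfies
\[
D_m(\gamma_0)\le C\min\{\log m,\ \kappa(\gamma_0)\}.
\]
If $\gamma_0(\h)=\lVert\h\rVert^\alpha$ with $1<\alpha\le2$, then $D_m(\gamma_0)\le C(\log m)^{2-\alpha}$.
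\end{theorem}

\begin{proof}
Let $\G\in\mathcal P_m(\gamma_0)$ be given by \eqref{eq:spectral}. Suppose that a latent model $\G'$ and a constant conditionally negative definite matrix $\bb B$ with zero diagonal satisfy
\begin{equation}\label{eq:scheme}
\G'\le L\G,\qquad \G\le2\G'+2\bb B,\qquad \bb B\le2\G+2\G'.
\end{equation}
Then the latent model $2\G'+2\bb B$ shows that $D(\G)\le6L+4$.

Let $\bb S$ be a Borel family in $\KK_m$ with $\bb S(-\om)=\overline{\bb S(\om)}$. Define $\G'$ by replacing $\R$ with $\bb S$ in \eqref{eq:spectral}, and put
\[
B_{ij}=\int\lambda\bigl(R_{ij}(\om)\overline{S_{ij}(\om)}\bigr)\,\nu(d\om).
\]
Inequality \eqref{eq:triangle} with $z=e^{\ii\langle\om,\h\rangle}R_{ij}$ and $\overline w=e^{\ii\langle\om,\h\rangle}S_{ij}$ gives the last two conditions in \eqref{eq:scheme}. If the first one holds as well, then $\G'$ and $\bb B$ are finite. In this case, $\G'$ is latent by Proposition~\ref{prop:criterion}, and $\bb B$ is conditionally negative definite by Schur's product theorem.

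For $\bb S=\bb{\hat R}$, Lemma~\ref{lem:rounding} with $K=1$ yields $L=C\log m$.

For $\gamma_0(\h)=\lVert\h\rVert^\alpha$ with $\alpha<2$, the measure $\nu$ has a density proportional to $\lVert\om\rVert^{-d-\alpha}$. Take $K=\lceil\log m\rceil$ and $S_{ij}(\om)=\hat R_{ij}(\om/K)^K$. A change of variables and Lemma~\ref{lem:rounding} give
\begin{align*}
\int\lambda\bigl(e^{\ii\langle\om,\h\rangle}S_{ij}(\om)\bigr)\nu(d\om)
&=K^{-\alpha}\int\lambda\Bigl(\bigl(e^{\ii\langle\om,\h\rangle}\hat R_{ij}(\om)\bigr)^K\Bigr)\nu(d\om)\\
&\le CK^{2-\alpha}\int\lambda\bigl(e^{\ii\langle\om,\h\rangle}R_{ij}(\om)\bigr)\nu(d\om).
\end{align*}
Hence we can take $L=C(\log m)^{2-\alpha}$. The case $\alpha=2$ is covered by Theorem~\ref{thm:threshold}.

Finally, assume $\kappa=\kappa(\gamma_0)<\infty$. Choose $\bb{a_i}\in\RR^d$ such that $\bb A\bb{a_i}$ is the orthogonal projection of $\bb{p_i}$ onto the range of $\bb A$. This time, let $\gamma'_{ij}(\h)=\gamma_0(\h+\bb{a_i}-\bb{a_j})$ and $B_{ij}=\frac12\Var(Z_i(-\bb{a_i})-Z_j(-\bb{a_j}))$, where $\Z$ has pseudo-variogram $\G$. Then
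\[
\gamma'_{ij}(\h)\le\kappa\,Q(\h+\bb{a_i}-\bb{a_j})\le\kappa\,\gamma_{ij}(\h).
\]
The triangle inequality for $Z_i(\h)$, $Z_j(\0)$ and $Z_i(\bb{a_j}-\bb{a_i})$ gives the other two conditions in \eqref{eq:scheme}, so that $L=\kappa$ is admissible.
\end{proof}

\section{Lower bounds for the distortion}\label{sec:lower}

Our examples have their components indexed by a fine grid on a cylinder. Going once around the cylinder amounts to a translation by $M\uu$. Near the bottom, this tour consists of $M$ copies of a path which amounts to a translation by $\uu$, whereas a much shorter route is available near the top. The phases $\eta_i$ in \eqref{eq:latentLK} are then forced to wind many times along the bottom. They either keep winding further up, or they unwind through vortices, and both alternatives are expensive.

For $M,n\in\NN$ and $N=Mn$, let $V=\{0,\dots,N\}\times\{-n,\dots,N\}$. Let $E$ be the set of edges $(x,y)\in V^2$ with $y-x\in\{(1,0),(0,1)\}$. Fix an odd Borel function $s\mapsto[s]\in[-\pi,\pi]$ with $[s]\equiv s$ modulo $2\pi$.

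The next proof uses the growing discs of Jerrard \cite{jerrard1999} and Sandier \cite{sandier1998} from Ginzburg--Landau theory. For the logarithmic cost of vortices in lattice models, see also \cite{alicandro2009}.

\begin{lemma}\label{lem:vortex}
Let $n$ exceed a suitable absolute constant, and let $M\le n^{1/4}$. Suppose that $s\in\RR$ and $\bb\eta\in\RR^V$ satisfy, modulo $2\pi$ and whenever the indices lie in $V$,
\begin{subequations}\label{eq:constraints}
\begin{align}
\eta_{(x_1,x_2)}&\equiv\eta_{(x_1,0)}\quad\text{for }x_2\le0,\label{eq:ca}\\
\eta_{(x_1+n,0)}&\equiv\eta_{(x_1,0)}+s,\label{eq:cb}\\
\eta_{(N,x_2)}&\equiv\eta_{(0,x_2)}+Ms.\label{eq:cc}
\end{align}
\end{subequations}
Then, with $a=M\lvert[s]\rvert$,
\[
\sum_{(x,y)\in E}\bigl(1-\cos(\eta_y-\eta_x)\bigr)\ge c\min\{a^2,\ a\log n\}.
\]
\end{lemma}

\begin{proof}
For $(x,y)\in E$, let $j_{xy}\in[-\pi,\pi)$ be congruent to $\eta_y-\eta_x$, and put $H=\sum_Ej_{xy}^2$. Since $1-\cos j\ge2j^2/\pi^2$ on $[-\pi,\pi]$, it suffices to bound $H$. We may assume $a>0$ and $H\le a\log n$. For large $n$, this implies $H\le\sqrt n/4$.

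By \eqref{eq:cc}, corresponding vertical edges at $x_1=0$ and $x_1=N$ carry the same value. We identify them and work on the cylinder $(\RR/N\mathbb Z)\times[-n,N]$. Define a vector field $\bb J$ on each unit cell as follows: $J_1$ interpolates linearly in $x_2$ between the values of $j$ on the lower and upper edge, and $J_2$ interpolates linearly in $x_1$ between those on the left and right edge. By convexity, $\int\lVert\bb J\rVert^2\le H$. The tangential component of $\bb J$ is continuous across edges, so Green's formula applies. On each cell, the curl of $\bb J$ is constant and equals the oriented sum of $j$ around the cell. This sum is $2\pi$ times an integer, which we call the charge of the cell. The edges of a cell with non-zero charge contribute at least $\pi^2$ to $H$, and each edge belongs to at most two cells. The number $r_0$ of charged cells therefore satisfies $r_0\le H\le\sqrt n/4$.

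Let $\Phi(t)=\int_0^NJ_1(x_1,t)\,dx_1$. By \eqref{eq:cb}, the values of $j$ along the row $x_2=0$ have period $n$, and their sum over one period is congruent to $s$. Together with \eqref{eq:ca}, this gives
\begin{equation}\label{eq:bottom}
\lvert\Phi(t)\rvert\ge a,\qquad -n\le t\le0.
\end{equation}

If $r_0\ge1$, cover each charged cell by a concentric closed disc of radius one in the infinite cylinder. Whenever two discs meet, replace them by a disc which contains both and whose radius is the sum of their radii. As long as the discs are disjoint, dilate all of them about their centres by a common factor. Stop when the sum $r$ of the radii has grown from $r_0$ to $n/4$. There are finitely many mergers, the union of the discs increases, and the annuli swept out have disjoint interiors. All radii are less than $N/2$, so the discs are Euclidean. If $r_0=0$, no discs are used.

Call a height $t$ free if the circle $x_2=t$ meets none of the final discs. The heights which are not free have measure at most $n/2$. Hence there is a free $t_0\in[-n,0]$, and the free heights in $[0,N]$ have measure at least $N/2$. If $\lvert\Phi(t)\rvert\ge a/2$ for all of the latter, the Cauchy--Schwarz inequality gives
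\[
H\ge\frac N2\cdot\frac{a^2}{4N}=\frac{a^2}8 .
\]

Otherwise, $\lvert\Phi(t_1)\rvert<a/2$ for some free $t_1\in[0,N]$. By \eqref{eq:bottom} and Green's formula, the total charge $q$ between the heights $t_0$ and $t_1$ satisfies $2\pi\lvert q\rvert\ge a/2$. In particular, $r_0\ge1$. At every stage between two mergers, each charged cell lies in exactly one disc, and each disc lies either inside or outside the strip $t_0<x_2<t_1$. The discs $B$ inside the strip thus have integer charges $q_B$ with sum $q$. If $B$ has radius $\rho$, then
\[
\rho\int_{\partial B}\lVert\bb J\rVert^2\ge\frac{(2\pi q_B)^2}{2\pi}\ge2\pi\lvert q_B\rvert .
\]
During dilation, we have $d\rho/\rho=dr/r$. Summing over the discs in the strip and integrating over $r$, we obtain
\[
H\ge2\pi\lvert q\rvert\log\frac n{4r_0}\ge\frac a4\log n.\qedhere
\]
\end{proof}

The resulting lower bound applies to every non-zero variogram, and only involves its values along an arithmetic progression.

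\begin{theorem}\label{thm:lower}
Let $\gamma_0$ be a variogram on $\RR^d$, and let $\uu\in\RR^d$ with $\gamma_0(\uu)>0$. Put
\[
F(K)=\sum_{k=1}^K\frac{\gamma_0(k\uu)}{k^2},\qquad \ell=\lceil\log m\rceil .
\]
Then, for all integers $1\le K\le m^{1/20}$,
\[
D_m(\gamma_0)\ge c\,\ell\,\frac{F(K)}{F(K\ell)} .
\]
\end{theorem}

\begin{proof}
Since $D_m(\gamma_0)\ge1$ and $F$ is non-decreasing, we may assume that $m$ exceeds any given absolute constant. Let $M=K\ell$ and $n=\lfloor m^{1/3}\rfloor$. Then $M\le n^{1/4}$, $\log n\ge\ell/4$, and $V$ has at most $m$ elements. It suffices to find a suitable pseudo-variogram with components indexed by $V$.

We shall use the elementary estimate
\begin{equation}\label{eq:elementary}
c\min\{T\sigma^2,\lvert\sigma\rvert\}\le\sum_{k=1}^T\frac{1-\cos k\sigma}{k^2}\le C\min\{T\sigma^2,\lvert\sigma\rvert\},\qquad\lvert\sigma\rvert\le\pi,\quad T\in\NN .
\end{equation}
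Indeed, each term is at most $\min\{\sigma^2/2,2/k^2\}$, and the terms with $k\lvert\sigma\rvert\le\pi$ are at least $2\sigma^2/\pi^2$.

For $\om\in\RR^d$ and $x\in V$, put
\[
s=\langle\om,\uu\rangle,\qquad\sigma=[s],\qquad\tau=\frac{[M\sigma]}M,\qquad\vartheta_x=\min\Bigl\{\frac{\lvert\sigma\rvert\max\{x_2,0\}}n,\ \frac\pi2\Bigr\},
\]
and define the unit vectors
\[
\bb f_x(\om)=\bigl(e^{\ii\sigma x_1/n}\cos\vartheta_x,\ e^{\ii\tau x_1/n}\sin\vartheta_x\bigr)^\top\in\CC^2 .
\]
Note that $\lvert\tau\rvert\le\min\{\lvert\sigma\rvert,\pi/M\}$ and $\bb f_x(-\om)=\overline{\bb f_x(\om)}$. Our example is
\begin{equation}\label{eq:example}
\gamma_{xy}(\h)=Q\Bigl(\h+\frac{x_1-y_1}n\uu\Bigr)+\frac12\int\bigl\lVert e^{\ii\langle\om,\h\rangle}\bb f_x(\om)-\bb f_y(\om)\bigr\rVert^2\nu(d\om),\quad x,y\in V.
\end{equation}
It has the form \eqref{eq:spectral}, with $\R(\om)$ the Gram matrix of the vectors $\bb f_x(\om)$. It is finite, because $\lVert\bb f_x-\bb f_y\rVert\le\lvert\sigma\rvert/n$ on edges and $\int\sigma^2d\nu\le\pi^2\gamma_0(\uu)/2$. By Lemma~\ref{lem:spectral}, it is a pseudo-variogram with diagonal $\gamma_0$.

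We first bound $\sum_E\gamma_{xy}(\0)$ from above. There are at most $CN^2$ edges, so that $\sum_E\lVert\bb f_x-\bb f_y\rVert^2\le CM^2\sigma^2$. For $M\lvert\sigma\rvert\ge1$, we can do better. At most $CNn/\lvert\sigma\rvert$ edges have an endpoint below the height $\pi n/(2\lvert\sigma\rvert)$, and they contribute at most $CM\lvert\sigma\rvert$. On all other edges, $\vartheta_x=\vartheta_y=\pi/2$ and $\lVert\bb f_x-\bb f_y\rVert\le\lvert\tau\rvert/n\le\pi/N$, so they contribute at most $C$. Using \eqref{eq:elementary}, we arrive at
\begin{equation}\label{eq:energyupper}
\sum_{(x,y)\in E}\gamma_{xy}(\0)\le CM\Bigl(MQ(\uu)+\int\min\{M\sigma^2,\lvert\sigma\rvert\}\,d\nu\Bigr)\le CMF(M).
\end{equation}

Now let $\TG$ be a latent model with $\G\le\TG\le D\G$. Represent it as in \eqref{eq:latentLK}, with data $\bb{\tilde A}$, $\bb{\tilde p}_x$ and $\Lambda$. Since $e^{\ii\sigma}=e^{\ii s}$ and $e^{\ii M\sigma}=e^{\ii M\tau}=e^{\ii Ms}$, the function \eqref{eq:example} has the zeros
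\[
\gamma_{(x_1,0),(x_1,x_2)}(\0)=0\ \ (x_2\le0),\qquad\gamma_{(x_1,0),(x_1+n,0)}(\uu)=0,\qquad\gamma_{(0,x_2),(N,x_2)}(M\uu)=0 .
\]
The model $\TG$ inherits them. Hence \eqref{eq:constraints} holds for $\Lambda$-almost all $(\om,\bb\eta)$, and $\bb{\tilde p}_{(N,x_2)}-\bb{\tilde p}_{(0,x_2)}=M\bb{\tilde A}\uu$ for all $x_2$. By the Cauchy--Schwarz inequality, each of the more than $N$ rows contributes at least $M^2\lVert\bb{\tilde A}\uu\rVert^2/N$ to $\sum_E\lVert\bb{\tilde p}_x-\bb{\tilde p}_y\rVert^2$. Let $\tilde\gamma_0\ge\gamma_0$ be the diagonal entry of $\TG$. Lemma~\ref{lem:vortex} and \eqref{eq:elementary} yield
\begin{align*}
\sum_{(x,y)\in E}\tilde\gamma_{xy}(\0)
&\ge M^2\lVert\bb{\tilde A}\uu\rVert^2+c\int\min\{M^2\sigma^2,M\ell\lvert\sigma\rvert\}\,d\Lambda\\
&\ge cM\ell\Bigl(K\lVert\bb{\tilde A}\uu\rVert^2+\int\min\{K\sigma^2,\lvert\sigma\rvert\}\,d\Lambda\Bigr)\\
&\ge cM\ell\sum_{k=1}^K\frac{\tilde\gamma_0(k\uu)}{k^2}\ \ge\ cM\ell F(K).
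\end{align*}
Comparison with \eqref{eq:energyupper} gives $D\ge c\,\ell F(K)/F(M)$.
\end{proof}

Each of the three upper bounds in Theorem~\ref{thm:upper} is matched by Theorem~\ref{thm:lower}. Below, $\asymp$ denotes two-sided bounds for all $m\ge2$, with positive constants that may depend on $\gamma_0$.

\begin{theorem}\label{thm:main}
Let $\gamma_0\neq0$ be a continuous variogram on $\RR^d$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma_0(\uu)>0$ and $\gamma_0(k\uu)=O(k)$, $k\to\infty$, for some $\uu\in\RR^d$, then $D_m(\gamma_0)\asymp\log m$. In particular, this holds if $\gamma_0$ is bounded.
\item If $\gamma_0(\h)=\lVert\h\rVert^\alpha$ with $0<\alpha\le2$, then $D_m(\gamma_0)\asymp(\log m)^{\min\{1,2-\alpha\}}$.
\item We have $c\,\kappa(\gamma_0)\le\sup_mD_m(\gamma_0)\le C\kappa(\gamma_0)$. Thus $D_m(\gamma_0)$ is bounded in $m$, if and only if $\gamma_0$ is comparable to a quadratic form.
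\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are those of Theorem~\ref{thm:upper}.

In case (i), there is a constant $b$ with $F(K)\le b(1+\log K)$ for all $K$. Let $I=\lfloor\sqrt\ell\rfloor$. For large $m$, we have $\ell^I\le m^{1/20}$ and $2^IF(1)>b(1+I\log\ell)\ge F(\ell^I)$. Hence $F(\ell^{i+1})\le2F(\ell^i)$ for some $0\le i<I$, and we apply Theorem~\ref{thm:lower} with $K=\ell^i$.

For $\alpha\le1$, assertion (ii) is contained in (i). For $\alpha>1$, take $K=1$ and $\lVert\uu\rVert=1$. Then $F(1)=1$ and $F(\ell)\le\ell^{\alpha-1}/(\alpha-1)$.

For (iii), take $K=1$ and any $\uu$ with $\gamma_0(\uu)>0$. Since $\gamma_0(k\uu)/k^2\to Q(\uu)$, we have $F(\ell)/\ell\to Q(\uu)$ as $m\to\infty$. Therefore $\sup_mD_m(\gamma_0)\ge c\,\gamma_0(\uu)/Q(\uu)$, where the right-hand side is infinite if $Q(\uu)=0$.
\end{proof}

Part (i) covers the exponential, spherical, Gaussian, Mat\'ern and Cauchy variograms, as well as the linear one. For a general variogram of superlinear growth, Theorems~\ref{thm:upper} and \ref{thm:lower} still apply, but we have not determined the exact order.

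\section{Consequences for the multivariate Gneiting model}\label{sec:gneiting}

Let $\G\in\mathcal P_m(\gamma_0)$, let $r\ge l/2$, and let $\varphi$ be completely monotone and continuous on $[0,\infty)$ with $\varphi(0)=1$. According to \cite[Corollary 4.2]{ds2021},
\[
G^t_{ij}(\bb w,\h)=\frac1{(1+t\gamma_{ij}(\h))^r}\,\varphi\left(\frac{\lVert\bb w\rVert^2}{1+t\gamma_{ij}(\h)}\right),\qquad(\bb w,\h)\in\RR^l\times\RR^d,
\]
is a matrix-valued correlation function for each $t>0$. The corresponding stationary field has the pseudo-variogram $\ones-\bb G^t$.

If $\G$ has the form \eqref{eq:latent}, then $\bb G^t$ arises by the method of latent dimensions from the univariate Gneiting model with variogram $t\psi$. By Theorem~\ref{thm:threshold}, this is always the case for $m\le3$. For larger $m$, one might try to recover $\bb G^t$ from some other univariate covariance, not necessarily of Gneiting type. For small $t$, nothing is gained in this way.

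\begin{corollary}
For every $\G\in\mathcal P_m(\gamma_0)$,
\[
\liminf_{t\downarrow0}D(\ones-\bb G^t)\ge D(\G).
\]
In particular, if $\G$ is not a latent model and $t>0$ is small enough, then there is no representation $G^t_{ij}(\bb w,\h)=\varrho(\bb w,\h,\bb{\xi_i}-\bb{\xi_j})$ with a continuous stationary univariate covariance function $\varrho$, whatever the number of latent dimensions.
\end{corollary}

\begin{proof}
The functions $\G^t(\h)=(\ones-\bb G^t(\0,\h))/(rt)$ satisfy $\G^t\le\G$ and converge pointwise to $\G$ as $t\downarrow0$. Let $D$ exceed the limit inferior. Restricting to $\bb w=\0$ and rescaling, we find a sequence $t_n\downarrow0$ and latent models $\TG^n$ on $\RR^d$ with $\G^{t_n}\le\TG^n\le D\G^{t_n}$. Their diagonal entries are at most $D\gamma_0$. By \eqref{eq:modulus}, the square roots of their entries are equicontinuous, and they are pointwise bounded. A subsequence therefore converges to a continuous function $\TG$ with $\G\le\TG\le D\G$. It is latent by Proposition~\ref{prop:criterion}, so that $D(\G)\le D$.

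If $\G$ is not latent, then $D(\G)>1$. A representation as in the statement would make $\ones-\bb G^t$ a latent model with $\psi=1-\varrho$, and its distortion would be one.
\end{proof}

Combined with Theorem~\ref{thm:main}, this shows that the Gneiting class of \cite{ds2021} contains fields with identically distributed components whose pseudo-variogram no latent model approximates within a factor smaller than $c\log m$. By Theorem~\ref{thm:upper}, this order is the largest possible.

\end{document}
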